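\documentclass[]{article}

\usepackage{amsthm,amsmath,amssymb,amsfonts}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Dom}{\operatorname{Dom}}

\begin{document}

\title{\textbf{\Large Fractional filtering problems with a hidden clock and a sharp criterion for the fractional Zakai equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the filtering of a Feller process $Y$ run with the inverse $T$ of an independent, strictly increasing subordinator. One observes $\int_0^t h(Y_{T_s})dT_s$ in Brownian noise, where $h$ is bounded and measurable. If the noise is also time-changed, as in the model of Umarov, Daum and Nelson, the clock is observable, and the fractional Zakai equation of their 2013 preprint fails in general. For noise in physical time we prove a dichotomy. If the potential measure of the subordinator has a locally square integrable density, the unnormalized filter is the unique solution of a Zakai equation with a generalized Riemann-Liouville derivative in both terms, and it is given by an explicit series. Solutions are required to have this derivative square integrable in time. Otherwise no such solution exists, and the noise can be removed exactly. The state is then found without error if $h$ is injective and nowhere zero. For a $\beta$-stable subordinator the two cases are $\beta>1/2$ and $\beta\le 1/2$.
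\end{abstract}

\section{Introduction}

A filtering problem involves a hidden \textit{state process} $Y_t$, here a Markov process in $\R^n$ with generator $A$ and initial law $p_0$, and an $\R^m$-valued \textit{observation process}
\[
dZ_t=h(Y_t)dt+dW_t,\quad Z_0=0,
\]
where $W$ is a Brownian motion independent of $Y$. One asks for the conditional law of $Y_t$ given $Z_s$, $s\le t$. Kalman and Bucy \cite{KB} solved the linear problem, and nonlinear equations for the general problem were found in \cite{Kushner,FKK}. Zakai \cite{Zakai} showed that a suitable multiple $p_t$ of the conditional law obeys the linear equation
\begin{equation}\label{zakai}
p_t(f)=p_0(f)+\int_0^t p_s(Af)ds+\sum_{k=1}^m\int_0^t p_s(h_kf)dZ^k_s .
\end{equation}

Umarov, Daum and Nelson \cite{UDN13} introduced the fractional filtering problem and developed it in \cite{UDN14,UDN18}. Their state is $X_t=Y_{T_t}$ and their observation is $Z_{T_t}$, where the clock $T$ is the inverse of an independent $\beta$-stable subordinator. For a diffusion $Y$ with smooth data, Theorem 3.1 of \cite{UDN13} asserts that the unnormalized filter is the unique solution of
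\begin{equation}\label{udn}
\phi_t(f)=p_0(f)+J^\beta\phi_t(Af)+\sum_{k=1}^m\int_0^t\phi_s(h_kf)dZ^k_{T_s}.
\end{equation}
Here $J^\beta$ is the Riemann-Liouville integral, that is, convolution with $t^{\beta-1}/\Gamma(\beta)$. This operator arises from averaging over the clock. But $T$ is the quadratic variation of each component of $Z_T$, so the filter does not average over it. Consequently \eqref{udn} is false in general (Remark \ref{rem:false}), and the correct drift is an integral against $dT_s$. To our knowledge this corrected form already appears in \cite{UDN14,UDN18}. It is a time change of \eqref{zakai} and contains no fractional operator.

In this paper we show that the filter does satisfy a fractional equation when the clock is hidden, and we determine exactly when it is hidden. We keep the state $X_t=Y_{T_t}$ and the signal $h(X_t)dT_t$ of \cite{UDN13}, and we allow noise on both time scales:
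\begin{equation}\label{obs}
dV_t=h(X_t)dT_t+a\,d\widetilde W_{T_t}+\varepsilon\,dW_t,\quad V_0=0,\qquad (a,\varepsilon)\ne(0,0).
\end{equation}
The model of \cite{UDN13} has $a=1$, $\varepsilon=0$. We take for $Y$ any conservative Feller process, for $h$ any bounded Borel function, and for $T$ the inverse of any independent, strictly increasing subordinator. In terms of its Laplace exponent $\Psi$, the decisive condition is
\begin{equation}\label{U}
\int_{-\infty}^{\infty}\frac{d\xi}{|\Psi(1+i\xi)|^2}<\infty .
\end{equation}
In the stable case it means $\beta>1/2$. When $a=0$ we can rescale so that $\varepsilon=1$. The following three cases are therefore exhaustive.
\begin{enumerate}
\item[(1)] Let $a=0$ and let \eqref{U} hold. Then in finite time the observations decide no nontrivial event concerning the state or the clock. The unnormalized filter is the unique solution, in the sense of Definition \ref{def}, of a fractional Zakai equation, and it has an explicit expansion (Theorem \ref{thm:main}). In the stable case, with $\cD^{1-\beta}=\frac{d}{dt}J^\beta$, the equation reads
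\begin{equation}\label{stable}
\phi_t(f)=p_0(f)+J^\beta\phi_t(Af)+\sum_{k=1}^m\int_0^t\cD^{1-\beta}\phi_s(h_kf)\,dV^k_s .
\end{equation}
\item[(2)] Let $a=0$ and let \eqref{U} fail. Then the equation has no solution in that sense, and the noise $W$ is a function of the observations. If $h$ is injective and nowhere zero, then so are $T_t$ and $X_t$ for each $t>0$ (Theorem \ref{thm:sing}). This covers the critical index $\beta=1/2$ at every noise level.
\item[(3)] Let $a\ne0$. Then the clock is observed, and the filter is a time change of a classical filter (Theorem \ref{thm:clock}).
\end{enumerate}

Cases (1) and (2) are the new results. For a driftless subordinator the signal is singular with respect to $dt$, so the Girsanov exponential behind the usual derivation of \eqref{zakai} is not available. The recent papers \cite{DMOA,CCI} concern other kinds of memory in filtering, namely linear Gaussian states given by a Caputo equation and Volterra Gaussian noises.

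Several of our tools come from other subjects. Restrictions at order $1/2$ are familiar for time-fractional stochastic equations \cite{CKK}. For constant $h$ and a stable clock with $\beta>1/2$, our likelihood is a partition function of the continuum pinning model of Caravenna, Sun and Zygouras \cite{CSZ}; see also \cite{WY,LSWZ}. The interpretation of such a function as the density of a randomly shifted noise, and the proof of its positivity by a zero-one law, follow \cite{Shamov,QRV,LSWZ}. The quadratic statistic in case (2) is modelled on the change of measure of Giacomin, Lacoin and Toninelli \cite{GLT}. A square summability criterion for discrete pinning models was proved by Berger and Lacoin \cite{BL}. Davis and Monroe \cite{DM} studied the singularity of a random signal in white noise, and Lev, Peled and Peres \cite{LPP} recovered a measure carried by a known null set. In case (2) the null set is unknown and must first be found. Multiple integral expansions of classical filters can be found in \cite{Ocone}.

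\section{Filtering problems with a general clock}

\textit{2.1. The state and observation processes.}
Throughout the paper we assume the following conditions.
\begin{enumerate}
\item[(C1)] $Y$ is a conservative c\`adl\`ag Feller process in $\R^n$ with an arbitrary initial law $p_0$, and $h:\R^n\to\R^m$ is a Borel function with $H=\sup|h|<\infty$.
\item[(C2)] $D$ is a strictly increasing subordinator without killing, $D_0=0$, and $T_t=\inf\{\tau:D_\tau>t\}$.
\item[(C3)] $W$ and $\widetilde W$ are standard Brownian motions in $\R^m$, and $Y,D,W,\widetilde W$ are independent.
\end{enumerate}
For example, $Y$ may solve a L\'evy-driven stochastic differential equation with bounded Lipschitz coefficients. Then $X=Y_T$ solves the corresponding time-changed equation \cite{HKU}.

Let $P_\tau$ be the semigroup of $Y$, and let $A$ be its generator on $\mathcal C=C_0(\R^n)\oplus\R$. Thus $A1=0$. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a measure. Let $\cV_t$ be generated by $V_s$, $s\le t$, and the null sets. Put
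\[
\cG=\sigma(Y,D),\qquad S_t=\int_0^t h(X_s)dT_s .
\]

\medskip

\textit{2.2. Inverse subordinators and fractional operators.}
We recall some standard facts; see \cite[Chapter III]{Bertoin}. We have
\[
Ee^{-\lambda D_\tau}=e^{-\tau\Psi(\lambda)},\qquad \Psi(\lambda)=b\lambda+\int_0^\infty(1-e^{-\lambda x})\nu(dx).
\]
The clock is continuous, $T_{D_\tau}=\tau$, and $T_s\le\tau$ if and only if $s\le D_\tau$. Since $P(T_t>\tau)\le e^{\lambda t-\tau\Psi(\lambda)}$ and $\Psi(\infty)=\infty$, all exponential moments of $T_t$ are finite. The clock is locally constant outside the closed range $\mathcal R$ of $D$, and $\mathcal R\cap[0,D_\tau]$ has Lebesgue measure $b\tau$. The measure $dT$ is the image of Lebesgue measure under $D$, so that
\begin{equation}\label{cov}
\int_0^t G(s,X_s)dT_s=\int_0^{T_t}G(D_\tau,Y_\tau)d\tau
\end{equation}
for bounded Borel $G$.

The potential measure $U(dt)=\int_0^\infty P(D_\tau\in dt)d\tau$ has no atoms, and its Laplace transform is $1/\Psi$. We write $U(t)=U[0,t]$. The measure $\kappa(dt)=b\delta_0(dt)+\nu(t,\infty)dt$ has Laplace transform $\Psi(\lambda)/\lambda$, so $\kappa*U$ is Lebesgue measure. As is customary in the theory of subdiffusion (see, e.g., \cite{Magdziarz}), we put
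\[
J^\Psi\varphi(t)=\int_{[0,t]}\varphi(t-s)U(ds),\qquad \cD^\Psi=\frac{d}{dt}J^\Psi .
\]
For $\Psi(\lambda)=\lambda^\beta$ these operators are $J^\beta$ and $\cD^{1-\beta}$.

\begin{lemma}\label{lem:U}
The following statements are equivalent:
\begin{enumerate}
\item[$(a)$] condition \eqref{U} holds;
\item[$(b)$] $U$ has a density $u$ with $e^{-t}u(t)\in L^2(0,\infty)$;
\item[$(c)$] for some $\delta>0$ the restriction of $U$ to $(0,\delta)$ has a density in $L^2$.
\end{enumerate}
They hold whenever $b>0$.
\end{lemma}

\begin{proof}
The finite measure $e^{-t}U(dt)$ has Fourier transform $1/\Psi(1+i\xi)$, so $(a)$ and $(b)$ are equivalent by Plancherel's theorem. Clearly $(b)$ implies $(c)$.

Assume $(c)$, and let $\mu_x$ be the law of $D$ at its first entrance to $[x,\infty)$. By the strong Markov property, $U$ coincides on $[x,x+\delta)$ with $\mu_x*(U|_{(0,\delta)})$. Hence $U$ has a density on this interval, with $L^2$ norm bounded uniformly in $x$. This gives $(b)$. The last assertion follows from $bU\le\kappa*U$.
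\end{proof}

\begin{lemma}\label{lem:K}
Suppose that \eqref{U} fails. For every $\delta>0$ there is a nonnegative $K_\delta\in C^\infty[0,\infty)$, vanishing on $[\delta,\infty)$, such that
\[
\|K_\delta\|_{L^2}\le\delta,\qquad \bar K_\delta(x):=\int K_\delta(x+y)U(dy)\le\bar K_\delta(0)=1\quad(x\ge0).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:U} and the Riesz theorem, the functional $K\mapsto\int K\,dU$ on $C_c(0,\delta)$ is unbounded for the $L^2$ norm. Taking absolute values and mollifying, we find a nonnegative $K\in C_c^\infty(0,\delta)$ with $\int K\,dU=1$ and $\|K\|_{L^2}\le\delta$. The continuous function $x\mapsto\int K(x+y)U(dy)$ vanishes for $x\ge\delta$. It therefore attains its maximum $M\ge1$ over $[0,\infty)$ at some $x_0$. Take $K_\delta(y)=K(x_0+y)/M$ for $y\ge0$.
\end{proof}

For the rest of this subsection assume \eqref{U}. Let $\Delta_j(t)=\{0<s_1<\dots<s_j<t\}$ and $s_0=0$. Since $dT$ is the image of Lebesgue measure under $D$, and $D$ has stationary independent increments,
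\begin{equation}\label{moments}
E[dT_{s_1}\cdots dT_{s_j}]=\rho_j(s)\,ds\ \text{ on }\Delta_j(t),\qquad \rho_j(s)=\prod_{i=1}^j u(s_i-s_{i-1}).
\end{equation}

\begin{lemma}\label{lem:memory}
Assume \eqref{U}. Let $\zeta_\tau$ be predictable for the filtration $\sigma(Y)\vee\sigma(D_r,r\le\tau)$, and let all $|\zeta_\tau|$ be bounded by one integrable random variable. Then for every $t$
\[
E\int_0^t\zeta_{T_s}dT_s=\int_0^t u(t-s)E\zeta_{T_s}\,ds .
\]
\end{lemma}

\begin{proof}
We may assume that $\zeta\ge0$. The image of $\lambda e^{-\lambda s}ds$ under $T$ has distribution function $1-e^{-\lambda D_\tau}$. This increasing process has compensator $\Psi(\lambda)\int_0^\tau e^{-\lambda D_r}dr$. Hence
\[
\lambda E\int_0^\infty e^{-\lambda s}\zeta_{T_s}ds=\Psi(\lambda)E\int_0^\infty e^{-\lambda D_\tau}\zeta_\tau d\tau=\Psi(\lambda)E\int_0^\infty e^{-\lambda s}\zeta_{T_s}dT_s .
\]
Dividing by $\lambda\Psi(\lambda)$, we see that the two sides of the assertion have the same finite Laplace transform. Both are continuous in $t$.
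\end{proof}

Disintegrate $P(D_\tau\in dt)d\tau=\gamma_t(d\tau)dt$, where $\gamma_t$ is a measure of total mass $u(t)<\infty$. Define
\[
R_tf=\int_0^\infty P_\tau f\,\gamma_t(d\tau),\qquad \Pi_tf=\int_0^\infty P_\tau f\,P(T_t\in d\tau).
\]
Then $\|R_tf\|\le u(t)\|f\|$.

\begin{lemma}\label{lem:R}
Assume \eqref{U}. If $f\in\Dom A$, then $R_tf\in\Dom A$, $AR_tf=R_tAf$, and
\[
R_tf-\int_0^t u(t-r)R_rAf\,dr=u(t)f\quad\text{for almost every }t.
\]
\end{lemma}

\begin{proof}
The first two claims hold because $A$ is closed and commutes with $P_\tau$. The Laplace transform of $R_t$ is $\int_0^\infty e^{-\tau\Psi(\lambda)}P_\tau d\tau=(\Psi(\lambda)-A)^{-1}$. Hence both sides of the identity have Laplace transform $f/\Psi(\lambda)$.
\end{proof}

\section{The fractional Zakai equation. Main results}

We begin with the case $a=0$, $\varepsilon=1$, in which $V=S+W$. Any other $\varepsilon\ne0$ is covered by replacing $(V,h)$ with $(V/\varepsilon,h/\varepsilon)$. The \textit{fractional Zakai equation} is
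\begin{equation}\label{FZ}
\phi_t(f)=p_0(f)+J^\Psi\phi_t(Af)+\sum_{k=1}^m\int_0^t\cD^\Psi\phi_s(h_kf)\,dV_s^k .
\end{equation}

\begin{definition}\label{def}
Let $V$ be a Brownian motion on some filtered probability space. A \textit{solution} of \eqref{FZ} on $[0,t_0]$ is a progressively measurable process $\phi$ of finite signed measures on $\R^n$ for which there is a second such process $\psi$, denoted by $\cD^\Psi\phi$, with the following properties:
\begin{enumerate}
\item[(i)] $\int_0^{t_0}(\|\phi_s\|+\|\psi_s\|^2)ds<\infty$ a.s.;
\item[(ii)] for each bounded Borel $f$, a.s., $J^\Psi\phi_t(f)=\int_0^t\psi_s(f)ds$ for almost every $t$;
\item[(iii)] for each $f\in\Dom A$ and each $t\le t_0$, a.s.,
\[
\phi_t(f)=p_0(f)+\int_0^t\psi_s(Af)ds+\sum_{k=1}^m\int_0^t\psi_s(h_kf)dV^k_s .
\]
\end{enumerate}
\end{definition}

No positivity and no moments are required. The square integrability in (i) ensures that the It\^o integrals exist.

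\begin{theorem}\label{thm:main}
Assume (C1)-(C3) and \eqref{U}. Let $a=0$, $\varepsilon=1$ and $0<t_0<\infty$.
\begin{enumerate}
\item[$(a)$] The law of $V$ on $[0,t_0]$ is equivalent to Wiener measure and has a square integrable density. If $B\in\cG$ and $0<P(B)<1$, then $0<P(B|\cV_{t_0})<1$ a.s.
\end{enumerate}
Let $\Lambda$ be this density evaluated at $V$, and put $d\hat P=\Lambda^{-1}dP$, so that $V$ is a $\hat P$-Brownian motion on $[0,t_0]$. Define the unnormalized filter by $\phi_t(f)=\hat E[f(X_t)\Lambda|\cV_t]$, so that $E[f(X_t)|\cV_t]=\phi_t(f)/\phi_t(1)$.
\begin{enumerate}
\item[$(b)$] The process $\phi$ solves \eqref{FZ} on $[0,t_0]$, and every solution driven by $V$ is a modification of it.
\item[$(c)$] For bounded Borel $f$ and $t\le t_0$, with convergence in $L^2(\hat P)$,
\begin{multline}\label{chaos}
\phi_t(f)=p_0(\Pi_tf)+\sum_{j\ge1}\ \sum_{k_1,\dots,k_j=1}^m\int_{\Delta_j(t)}
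p_0\big(R_{s_1}h_{k_1}R_{s_2-s_1}h_{k_2}\cdots\\
\cdots R_{s_j-s_{j-1}}h_{k_j}\Pi_{t-s_j}f\big)\,dV^{k_1}_{s_1}\cdots dV^{k_j}_{s_j},
\end{multline}
where each $h_k$ acts by multiplication.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:U} and dominated convergence we can fix $\lambda>0$ with
\begin{equation}\label{small}
\int_0^\infty e^{-\lambda s}u(s)^2ds\le\frac{1}{2m(1+H^2)}.
\end{equation}

\textit{Step 1. The likelihood.}
Fix $t\le t_0$. Let $\mu$ be Wiener measure on $C([0,t];\R^m)$, with coordinate process $w$. For a step function $\theta:[0,t]\to\R^m$, extended by zero, put
\[
\cE_s(w)=\exp\Big(\int_0^s\theta\cdot dw-\frac12\int_0^s|\theta|^2dr\Big),\qquad L_s=\exp\int_0^s\theta\cdot dS .
\]
The functionals $\cE_t$ span a dense subspace of $L^2(\mu)$, and $\cE_s(V)=L_s\cE_s(W)$.

Let $F$ be $\cG$-measurable and square integrable. By \eqref{moments}, the tensor-valued measure $E[F\,dS_{s_1}\otimes\dots\otimes dS_{s_j}]$ on $\Delta_j(t)$ has a density $c^F_j$. Put $c_0^F=EF$, and suppose that
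\begin{equation}\label{summable}
\sum_{j\ge0}\|c_j^F\|^2_{L^2(\Delta_j(t))}<\infty .
\end{equation}
This holds for bounded $F$. Indeed, if $|F|\le1$, then $|c_j^F|\le H^j\rho_j$, and by \eqref{small} the sum is at most $e^{\lambda t}\sum_j2^{-j}$.

Let $M_t(F)\in L^2(\mu)$ be the sum of the iterated It\^o integrals with kernels $c_j^F$. The kernels of $\cE_t$ are $\theta^{\otimes j}$, so
\[
\int M_t(F)\cE_t\,d\mu=\sum_{j\ge0}E\Big[\frac{F}{j!}\Big(\int_0^t\theta\cdot dS\Big)^j\Big]=E[FL_t]=E[F\cE_t(V)].
\]
Here we used the continuity of $S$, the exponential moments of $T_t$, and the independence of $W$ and $\cG$. Thus the finite-dimensional marginals of the signed measures $M_t(F)\mu$ and $E[F;V\in\cdot\,]$ have the same, everywhere finite, Laplace transforms. It follows that
\begin{equation}\label{shift}
E[F\,G(V)]=\int M_t(F)\,G\,d\mu
\end{equation}
for all bounded Borel $G$ on $C([0,t];\R^m)$. In particular, the law of $V$ on $[0,t]$ has density $M_t(1)$.

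\smallskip
\textit{Step 2. Proof of $(a)$ and $(c)$.}
Let $B\in\cG$ with $P(B)>0$, and let $O=\{M_t(1_B)=0\}$. Then $P(B,\,V\in O)=0$. Put $\Theta=\int_0^\cdot\theta\,dr$. By the Cameron-Martin theorem, the conditional laws of $V$ and $V-\Theta$ given $\cG$ are equivalent. Hence $P(B,\,V\in O+\Theta)=0$, and \eqref{shift} shows that $O+\Theta\subset O$ up to a $\mu$-null set. Using $-\theta$ as well, we obtain $O+\Theta=O$ up to a null set.

Therefore $\int_O\cE_t\,d\mu=\mu(O)$ for all $\theta$, which means that $1_O$ is $\mu$-a.s. constant. Since $\int M_t(1_B)d\mu=P(B)>0$, we get $\mu(O)=0$. As $P(B|\cV_t)=M_t(1_B)(V)/M_t(1)(V)$, part $(a)$ follows by applying this to $\Omega$, $B$ and $B^c$.

By \eqref{shift}, $M_t(F)(V)=\hat E[F\Lambda|\cV_t]$. Thus the kernels of $\phi_t(f)$ are the $c_j^F$ with $F=f(X_t)$. To compute them, substitute $s_i=D_{\tau_i}$ as in \eqref{cov}. On $\{D_{\tau_j}<t\}$, the conditional expectation of $f(Y_{T_t})$ given the path of $(Y,D)$ up to time $\tau_j$ is $\Pi_{t-D_{\tau_j}}f(Y_{\tau_j})$. Now apply the Markov property of $(Y,D)$ at $\tau_{j-1},\dots,\tau_1$ and at $\tau_0=0$. Integration over $\tau_i-\tau_{i-1}$ produces the operator $R_{s_i-s_{i-1}}$. This proves \eqref{chaos}.

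From now on $\phi_t$ denotes the product of the continuous martingale $\hat E[\Lambda|\cV_t]$ and an optional version of the conditional law of $X_t$ given $\cV_t$. Such a version exists by \cite[Theorem 2.1]{BC}.

\smallskip
\textit{Step 3. Construction of $\psi$.}
The function $q=\sum_{j\ge0}H^{2j}(u^2)^{*(j+1)}$ is locally integrable by \eqref{small}. Let $t<t'$ and $F=T_{t'}-T_t$. By \eqref{moments},
\[
|c_j^F(s)|\le H^j\rho_j(s)\int_t^{t'}u(v-s_j)dv\quad\text{on }\Delta_j(t).
\]
By the Cauchy-Schwarz inequality, \eqref{summable} holds and
\[
\|M_t(T_{t'}-T_t)\|^2_{L^2(\mu)}\le(t'-t)\int_t^{t'}q(v)dv .
\]
Let $G$ be a bounded simple $(\cV_t)$-predictable process. Apply \eqref{shift} on each of its intervals of constancy and use the Cauchy-Schwarz inequality again. This gives
\[
\Big|E\int_0^{t_0}G_s\,dT_s\Big|^2\le\int_0^{t_0}q(v)dv\cdot\hat E\int_0^{t_0}G_s^2\,ds .
\]
By the Riesz theorem and a monotone class argument, the finite measure $dT_s\,dP$ on the predictable $\sigma$-field has a square integrable density with respect to $ds\,d\hat P$. Multiply this density by a regular conditional law of $X_s$ given the predictable $\sigma$-field, taken under $dT_s\,dP$. We obtain a predictable process $\psi$ of finite positive measures with $\hat E\int_0^{t_0}\psi_s(1)^2ds<\infty$ and
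\begin{equation}\label{psi}
\hat E\int_0^{t_0}G_s\psi_s(f)ds=E\int_0^{t_0}G_sf(X_s)dT_s
\end{equation}
for all predictable $G\ge0$ and Borel $f\ge0$. In particular, (i) holds.

\smallskip
\textit{Step 4. The equation.}
Fix $t$ and $\theta$, and write $\cE_s$ for $\cE_s(V)$. Under $\hat P$ this is a square integrable martingale with $d\cE_s=\cE_s\theta(s)\cdot dV_s$. By \eqref{psi} and conditioning on $\cG$, for bounded Borel $f$ and $s\le t$ we have
\begin{align}
\hat E[\cE_t\phi_s(f)]&=E[L_sf(X_s)],\label{e1}\\
\hat E\Big[\cE_t\int_0^t\psi_s(f)ds\Big]&=E\int_0^tL_sf(X_s)dT_s,\label{e2}\\
\hat E\Big[\cE_t\sum_k\int_0^t\psi_s(h_kf)dV^k_s\Big]&=E\int_0^tL_s\,\theta(s)\cdot h(X_s)f(X_s)dT_s.\label{e3}
\end{align}
By \eqref{cov}, $L_s=\widetilde L_{T_s}$, where
\[
\widetilde L_\tau=\exp\int_0^\tau\theta(D_r)\cdot h(Y_r)dr\le e^{H\|\theta\|T_t}.
\]
Lemma \ref{lem:memory} applies to $\zeta_\tau=f(Y_\tau)\widetilde L_\tau$. Together with \eqref{e1} and \eqref{e2}, it shows that
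\[
J^\Psi\phi_t(f)-\int_0^t\psi_s(f)ds\in L^2(\cV_t,\hat P)
\]
is orthogonal to every $\cE_t$. This proves (ii).

Now let $f\in\Dom A$. For a fixed path of $D$, Dynkin's formula and integration by parts show that
\[
f(Y_\tau)\widetilde L_\tau-\int_0^\tau\widetilde L_r\big(Af+\theta(D_r)\cdot hf\big)(Y_r)dr
\]
is a martingale with mean $p_0(f)$. Evaluate it at $\tau=T_t$, which depends only on $D$, and then average over $D$. By \eqref{cov},
\[
E[L_tf(X_t)]=p_0(f)+E\int_0^tL_s\big(Af+\theta(s)\cdot hf\big)(X_s)dT_s .
\]
In view of \eqref{e1}-\eqref{e3}, the two sides of (iii) have the same scalar product with every $\cE_t$. Hence $\phi$ is a solution.

\smallskip
\textit{Step 5. Uniqueness.}
Let $(\phi,\psi)$ now be the difference of two solutions, and put $\Xi_t=\int_0^t\psi_sds$. Apply $J^\Psi$ to (iii) and use (ii) and continuity in $t$. For each $f\in\Dom A$ and each $t$ we get, a.s.,
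\begin{equation}\label{Xi}
\Xi_t(f)-\int_0^tu(t-s)\Xi_s(Af)ds=\sum_k\int_0^tU(t-s)\psi_s(h_kf)dV_s^k .
\end{equation}
For an integer $l\ge1$ let $\sigma=t_0\wedge\inf\{t:\int_0^t\|\psi_s\|^2ds\ge l\}$. Put $\bar\psi_s=1_{\{s\le\sigma\}}\psi_s$ and
\[
I_v(f)=\sum_k\int_0^v\bar\psi_s(h_kR_{v-s}f)dV^k_s .
\]
Since $u^2$ is locally integrable, $I_v(f)$ exists for almost every $v$ and belongs to $L^2(dv\,d\hat P)$.

On the event $\{t\le\sigma\}$, write \eqref{Xi} at time $t-r$ for the function $R_rf$, and integrate over $r\in(0,t)$. By Lemma \ref{lem:R}, the left side becomes
\[
\int_0^tu(v)\Xi_{t-v}(f)dv=\int_0^tU(t-v)\psi_v(f)dv .
\]
On the right side we may replace $\psi$ by $\bar\psi$. Two applications of the stochastic Fubini theorem then turn it into
\[
\sum_k\int_0^t\Big[\int_0^{t-s}U(t-s-r)\bar\psi_s(h_kR_rf)dr\Big]dV^k_s=\int_0^tU(t-v)I_v(f)dv .
\]
That theorem applies when the $L^2(ds\,d\hat P)$ norm of the integrand is integrable in the parameter \cite[Chapter 4]{DPZ}. In the first application this norm is at most a constant times $u(r)$. In the second it is at most $U(t)(\hat EI_v(f)^2)^{1/2}$.

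By continuity, a.s. $\int_0^tU(t-v)(\psi_v(f)-I_v(f))dv=0$ for all $t\le\sigma$. Convolving with $\kappa$ replaces $U(t-v)$ by $t-v$. Differentiating twice, we obtain $\psi_v(f)=I_v(f)$ for almost every $v\le\sigma$.

For bounded Borel $f$ put
\[
\cN(f)=\hat E\int_0^{t_0}e^{-\lambda v}\bar\psi_v(f)^2dv,\qquad \cN_*=\sup_{\|f\|\le1}\cN(f)\le l .
\]
For $f\in\Dom A$, the It\^o isometry and \eqref{small} give
\[
\cN(f)\le\sum_k\int_0^{t_0}e^{-\lambda r}\cN(h_kR_rf)dr\le\tfrac12\cN_*\|f\|^2 .
\]
By density, the resulting bound holds for all $f\in\mathcal C$. The set $\{f:\|f\|\le1,\ \cN(f)\le\cN_*/2\}$ is closed under pointwise limits of sequences, so it contains every Borel $f$ with $\|f\|\le1$. Thus $\cN_*\le\cN_*/2$, and $\cN_*=0$.

Letting $l\to\infty$ and using a countable dense subset of $\mathcal C$, we get $\psi=0$ almost everywhere. Then (iii) gives $\phi_t=0$ a.s. for every $t$.
\end{proof}

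\begin{remark}
\begin{itemize}
\item[(1)] For $D_\tau=\tau$ the operator $\cD^\Psi$ is the identity, and \eqref{FZ} is \eqref{zakai}. For a stable clock with $\beta>1/2$, equation \eqref{FZ} is \eqref{stable}. In that case the $j$-th term of \eqref{chaos} has second moment at most
\[
\frac{\|f\|^2}{\Gamma(1+j(2\beta-1))}\Big(\frac{H^2\,\Gamma(2\beta-1)\,t^{2\beta-1}}{\Gamma(\beta)^2}\Big)^j .
\]
\item[(2)] Consider a mixture $\Psi(\lambda)=\int\lambda^\beta\vartheta(d\beta)$, where $\vartheta\neq0$ is a finite measure on $(0,1)$. For $z=1+i\xi$ all the numbers $z^\beta$ lie in one quadrant, so $2^{-1/2}\Psi(|z|)\le|\Psi(z)|\le\Psi(|z|)$. Hence \eqref{U} holds exactly when $\vartheta((1/2,1))>0$. It fails for the gamma and inverse Gaussian subordinators.
\end{itemize}
\end{remark}

Next we give conditions under which the filter has a density.

\begin{theorem}
In the setting of Theorem \ref{thm:main}, suppose that $p_0$ has a density in $L^2(\R^n)$. Suppose also that $\|P_\tau f\|_{L^2}\le e^{\omega\tau}\|f\|_{L^2}$ for some $\omega\ge0$, all $\tau$, and all bounded Borel $f\in L^2(\R^n)$. Then for each $t\le t_0$ the measure $\phi_t$ a.s. has a density $\Phi(t,\cdot)$, and $\hat E\|\Phi(t,\cdot)\|_{L^2}^2<\infty$. In the weak sense of Definition \ref{def},
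\[
d\Phi(t,x)=A^*\cD^\Psi\Phi(t,x)dt+\sum_{k=1}^mh_k(x)\cD^\Psi\Phi(t,x)dV_t^k .
\]
\end{theorem}

\begin{proof}
On $L^2(\R^n)$ the norm of $\Pi_t$ is at most $Ee^{\omega T_{t_0}}$, and the norm of $R_t$ is at most $u_\omega(t)=\int e^{\omega\tau}\gamma_t(d\tau)$. The Laplace transform of $u_\omega$ is $1/(\Psi-\omega)$. If $\lambda\ge1$ and $\Psi(\lambda)>2\omega$, then $|\Psi-\omega|\ge|\Psi|/2$ on the line $\lambda+i\R$. Hence $e^{-\lambda t}u_\omega(t)\in L^2$ by Plancherel's theorem, and \eqref{small} holds for $u_\omega$ with a sufficiently large $\lambda$.

Move the operators in \eqref{chaos} onto $p_0$ by taking adjoints. By the estimate of Step 1, the resulting series converges in $L^2(\hat P;L^2(\R^n))$. Testing against a countable determining family in $C_c(\R^n)$ shows that its sum is a density of $\phi_t$. The displayed equation is then a restatement of \eqref{FZ}.
\end{proof}

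We now show that condition \eqref{U} cannot be weakened, and we describe what happens without it. With the kernels of Lemma \ref{lem:K}, put
\[
Q_t^\delta=\int_0^t\Big(\int_0^sK_\delta(s-r)dV_r\Big)\cdot dV_s,\qquad C_t=\int_0^t|h(X_s)|^2dT_s .
\]

\begin{theorem}\label{thm:sing}
Assume (C1)-(C3), and suppose that \eqref{U} fails. Let $a=0$, $\varepsilon=1$ and $t>0$.
\begin{enumerate}
\item[$(a)$] Equation \eqref{FZ}, driven by any Brownian motion, has no solution in the sense of Definition \ref{def} for any $t_0>0$.
\item[$(b)$] $Q_t^\delta\to C_t$ in probability as $\delta\to0$. The measure $P(C_t>0,\ V|_{[0,t]}\in\cdot\,)$ is singular with respect to Wiener measure.
\item[$(c)$] $S_t$ and $W_t$ are $\cV_t$-measurable, and $E[f(X_t)|\cV_t]=E[f(X_t)|S_s,\,s\le t]$ for bounded Borel $f$.
\item[$(d)$] If $P(h(Y_\tau)=0)=0$ for almost every $\tau$, then $T_t$ is $\cV_t$-measurable. If in addition $h$ is injective, then $X_t$ is $\cV_t$-measurable.
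\end{enumerate}
\end{theorem}

\begin{proof}
We write $K$ and $\bar K$ for $K_\delta$ and $\bar K_\delta$.

$(a)$ Suppose that there is a solution, and put $N_t=\sum_k\int_0^t\psi_s(h_k)dV_s^k$. Properties (ii) and (iii) with $f=1$ give
\[
\int_0^t\psi_s(1)ds=\int_{[0,t]}(1+N_{t-y})U(dy)\quad\text{for almost every }t\le t_0 .
\]
Take $\delta<t_0$, multiply by $-K'(t)$ and integrate in $t$. Integration by parts yields
\[
\int_0^\delta K(t)\psi_t(1)dt=-\int_0^\delta\bar K'(s)(1+N_s)ds=1+\int_0^\delta\bar K(s)dN_s .
\]
As $\delta\to0$, the left side tends to zero a.s., by (i) and the bound $\|K\|_{L^2}\le\delta$. The last integral tends to zero in probability, because $0\le\bar K\le1$. This is a contradiction.

\smallskip
$(b)$ We work in the filtration $\cG\vee\sigma(W_r,r\le s)$. Substituting $V=S+W$ splits $Q_t^\delta$ into four terms. Given $\cG$, the term with $dW_r\,dW_s$ has second moment at most $mt\delta^2$. The term with $dS_r\,dW_s$ has conditional second moment at most $H^2T_t^2\delta^2$, by the It\^o isometry and Young's inequality. The same bound holds for the term with $dW_r\,dS_s$, by Minkowski's inequality. With $\eta_\tau=h(Y_\tau)$, the remaining term is
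\[
Q^*=\iint_{0<\tau<\tau'<T_t}K(D_{\tau'}-D_\tau)\,\eta_\tau\cdot\eta_{\tau'}\,d\tau\,d\tau' .
\]
We must show that $Q^*\to\int_0^{T_t}|\eta_\tau|^2d\tau=C_t$.

Consider the stationary process $\xi_\tau=\int_0^\infty K(D_{\tau+r}-D_\tau)dr$. Let $\xi^\ell_\tau$ be the same integral taken over $0<r<\ell$. The Markov property and Lemma \ref{lem:K} give
\begin{equation}\label{xi}
\begin{gathered}
E\xi_\tau=1,\qquad E\xi_\tau^2=2\int K(x)\bar K(x)U(dx)\le2,\\
E(\xi_\tau-\xi_\tau^\ell)=E\bar K(D_\ell)\le P(D_\ell\le\delta).
\end{gathered}
\end{equation}
The variables $\xi^\ell_\tau$ and $\xi^\ell_{\tau'}$ are independent if $|\tau-\tau'|>\ell$. Let $\alpha_\tau$ be either $1$ or $|\eta_\tau|^2$. Since $\alpha$ is independent of $D$, it follows that
\[
E\Big|\int_0^x(\xi_\tau-1)\alpha_\tau d\tau\Big|\le(1+H^2)\big(2\sqrt{\ell x}+2xP(D_\ell\le\delta)\big).
\]
Let first $\delta\to0$, using $D_\ell>0$ a.s., and then $\ell\to0$. We obtain
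\begin{equation}\label{lln}
\int_0^x\xi_\tau\alpha_\tau d\tau\to\int_0^x\alpha_\tau d\tau\quad\text{in probability}.
\end{equation}
Both sides are nondecreasing in $x$ and the limit is continuous. The convergence is therefore locally uniform in $x$, in probability.

Write $Q^*=\int_0^{T_t}\xi_\tau|\eta_\tau|^2d\tau+e_1-e_2$, where
\begin{align*}
e_1&=\int_0^{T_t}\!\int_0^\infty K(D_{\tau+r}-D_\tau)\,\eta_\tau\cdot(\eta_{\tau+r}-\eta_\tau)\,dr\,d\tau,\\
e_2&=\iint_{0<\tau<T_t<\tau'}K(D_{\tau'}-D_\tau)\,\eta_\tau\cdot\eta_{\tau'}\,d\tau\,d\tau' .
\end{align*}
The first term tends to $C_t$ by \eqref{lln}. In $e_2$ we have $D_{\tau'}>t$, so only those $\tau$ with $D_\tau>t-\delta$ contribute. Hence $|e_2|\le H^2\int_{T_{t-\delta}}^{T_t}\xi_\tau d\tau$ for $\delta<t$. This tends to zero by the uniformity in \eqref{lln} and the continuity of $T$.

To treat $e_1$, fix $x$ and put $\varpi(r)=E\int_0^x|\eta_{\tau+r}-\eta_\tau|d\tau$. Translations are continuous in $L^1$, so $\varpi(r)\to0$ as $r\to0$. By independence and \eqref{xi},
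\[
E[|e_1|;T_t\le x]\le H\int_0^\infty EK(D_r)\,\varpi(r)dr\le H\sup_{r\le\ell}\varpi(r)+2H^2xP(D_\ell\le\delta).
\]
Thus $e_1\to0$ in probability, and $Q^\delta_t\to C_t$.

Finally, It\^o's formula gives
\[
Q_t^\delta=\frac{K(0)}2\big(|V_t|^2-mt\big)+\int_0^t\Big(\int_0^sK'(s-r)V_r\,dr\Big)\cdot dV_s .
\]
The last integrand is continuously differentiable in $s$, so $Q^\delta_t$ is a continuous functional of $V|_{[0,t]}$. Under Wiener measure the same functional has second moment at most $mt\delta^2$. Along a suitable sequence $\delta\to0$ it therefore tends to $0$ almost everywhere for Wiener measure, while its value at $V$ tends to $C_t$ a.s. This proves the singularity.

\smallskip
$(c)$ By $(b)$, the continuous process $C$ is adapted to $(\cV_s)$. Hence
\begin{equation}\label{chi}
\chi_s=\lim_{j\to\infty}1\{C_s>C_{(s-1/j)^+}\}
\end{equation}
is $(\cV_s)$-predictable. The set $\{s>0:\chi_s=0\}$ is covered by countably many intervals on which $C$ is constant. It is therefore null for $dC$, and hence for $|dS|$. On the other hand, $\chi$ vanishes outside $\mathcal R$. This set has Lebesgue measure zero, because $b=0$ by Lemma \ref{lem:U}. Consequently
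\[
\int_0^t\chi_s\,dV_s=S_t+\int_0^t\chi_s\,dW_s=S_t .
\]
The integral against $V$ of a bounded $(\cV_s)$-predictable process is $(\cV_s)$-adapted. This is clear for simple processes, and it follows in general by the monotone class theorem. So $S_t$ and $W_t=V_t-S_t$ are $\cV_t$-measurable. Thus $\cV_t=\sigma(S_s,W_s;\,s\le t)$ up to null sets. The formula for the filter follows because $W$ is independent of $\cG$.

\smallskip
$(d)$ By \eqref{cov} and the hypothesis, $h(X_s)\ne0$ for $dT$-almost every $s$. Hence $dS/dC=h(X)/|h(X)|^2$, and
\[
T_t=\int_0^t\Big|\frac{dS}{dC}\Big|^2dC=\lim\sum\frac{|\Delta S|^2}{\Delta C}.
\]
The limit is taken along the dyadic partitions of $[0,t]$, with $0/0=0$. The last equality is the $L^2$ martingale convergence theorem for the measure $dC$. By $(b)$ and $(c)$, $T_t$ is $\cV_t$-measurable.

The curve $(T_s,S_s)_{s\le t}$ traces the graph of $\tau\mapsto\int_0^\tau h(Y_r)dr$ on $[0,T_t]$. Differentiation gives $h(Y_\tau)$ for almost every $\tau<T_t$. An injective Borel map $h$ has a Borel left inverse by the Lusin-Souslin theorem, so we also obtain $Y_\tau$ for almost every $\tau<T_t$. Since $T_t>0$, the variable $Y_{T_t-}=\lim_j j\int_{T_t-1/j}^{T_t}Y_\tau d\tau$ is $\cV_t$-measurable. A Feller process has no fixed jump times, and $T_t$ is independent of $Y$. Hence $X_t=Y_{T_t-}$ a.s.
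\end{proof}

It remains to consider $a\ne0$. We include this case to complete the classification, and we claim no novelty when $\varepsilon=0$ (cf. \cite{UDN14,UDN18}). Define $\chi$ by \eqref{chi} with $T$ in place of $C$, and put
\[
Z_\tau=\int_0^{D_\tau}\chi_s\,dV_s,\qquad c^2=a^2+b\varepsilon^2 .
\]

\begin{theorem}\label{thm:clock}
Assume (C1)-(C3) and $a\ne0$. Then $T$ and $Z_T$ are adapted to $(\cV_t)$, and $Z_\tau-\int_0^\tau h(Y_r)dr$ is $c$ times a standard Brownian motion independent of $\cG$. Let $p_\tau$ be the classical unnormalized filter of $Y$ given $Z$, and put $\phi_t=p_{T_t}$. Then $\phi_t/\phi_t(1)$ is the conditional law of $X_t$ given $\cV_t$, and for $f\in\Dom A$
\begin{equation}\label{local}
\phi_t(f)=p_0(f)+\int_0^t\phi_s(Af)dT_s+\frac1{c^2}\sum_{k=1}^m\int_0^t\phi_s(h_kf)dZ^k_{T_s}.
\end{equation}
\end{theorem}

\begin{proof}
Each component of $V$ has quadratic variation $a^2T_t+\varepsilon^2t$. Hence $T$, $\chi$ and $Z_{T_t}=\int_0^t\chi\,dV$ are adapted. Since $\chi=1$ almost everywhere for $dT$,
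\[
Z_\tau=\int_0^\tau h(Y_r)dr+a\widetilde W_\tau+\varepsilon\int_0^{D_\tau}\chi\,dW,
\]
and $V'_t:=V_t-Z_{T_t}=\varepsilon\int_0^t(1-\chi)dW$.

The set $\{\chi=1\}$ differs from $\mathcal R$ by a countable set, so $\int_0^{D_\tau}\chi_sds=b\tau$. Given $\cG$, the noise in $Z$ is therefore a Brownian motion with variance parameter $c^2$. It is conditionally independent of $V'$, because $\chi(1-\chi)=0$. Also, $(D,V')$ is a function of $(D,W)$ and so is independent of $Y$. Thus $(Y,Z)$ is independent of $(D,V')$.

It follows that the conditional law of $Y_{T_t}$ given $(D,V',Z_{\cdot\wedge T_t})$ is $p_{T_t}/p_{T_t}(1)$. This measure is $\cV_t$-measurable, and the conditioning variables determine $V$ on $[0,t]$. So it is also the conditional law given $\cV_t$. Finally, write \eqref{zakai} for $(Z/c,h/c)$ at time $T_t$ and change variables in both integrals \cite[Proposition 10.21]{Jacod}. This gives \eqref{local}.
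\end{proof}

\begin{remark}\label{rem:false}
Take $a=1$, $\varepsilon=0$ and a $\beta$-stable subordinator, $0<\beta<1$. The same conditioning, carried out under the classical reference measure, shows that the unnormalized filter of \cite{UDN13} is $p_{T_t}$. If \eqref{udn} held, then \eqref{local} would give
\[
t^{-\beta}\int_0^{T_t}p_\tau(Af)d\tau=t^{-\beta}J^\beta\phi_t(Af).
\]
Let $t\to0$. The function $p_\tau(Af)$ is continuous at zero, and $t^{-\beta}T_t$ has the law of $T_1$. So the left side converges in law to $p_0(Af)T_1$, while the right side converges to the constant $p_0(Af)/\Gamma(1+\beta)$. Since $T_1$ is not constant, \eqref{udn} fails whenever $p_0(Af)\ne0$.
\end{remark}

\end{document}
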